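\documentclass[journal,twocolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\e}{\mathrm e}

\begin{document}

\title{A Three-Quarters Power Law for Nonadaptive Group Testing of Independent Communities in the Linear Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study nonadaptive group testing of $n$ independent communities, each drawing its defective set from the same fixed distribution. Suppose one community alone needs $\tau$ tests for zero-error recovery. Aldridge showed that when communities are single items, pooling them cannot save any tests with vanishing error. We show that in general vanishing error needs $\tau^{3/4-o(1)}$ tests per community, and we construct communities for which $\tau^{3/4+o(1)}$ suffice with zero error. We also show that for large communities with at most one defective each, at small enough constant prevalence, vanishing error takes $14\%$ fewer tests than any zero-error design.
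\end{abstract}

\section{Introduction}

In group testing, an unknown set of defective items must be found by testing pools of items. A test reports only whether its pool contains a defective. The problem goes back to Dorfman \cite{dorfman}, who observed that pooling can make screening for a rare disease much cheaper. We study \emph{nonadaptive} testing, in which all pools are fixed before any outcome is seen, and we ask for the defective set exactly.

For this problem, Aldridge \cite{aldridge} proved that pooling does not help in the \emph{linear regime}. If $n$ items are defective independently with a fixed probability $p\in(0,1)$, then even saving one test keeps the error probability above a constant. One may read this as saying that independent parts of a population ought to be tested separately. In this paper we determine how much of that principle survives when the parts are larger than single items.

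Our population consists of $n$ \emph{communities}, such as households, of $m$ items each. The set of defectives in a community is its \emph{pattern}. Patterns are independent, with a common law $\mu$ that does not depend on $n$. Let $\F$ be the support of $\mu$, with $|\F|\geq2$. There are two ways to proceed:
\begin{itemize}
\item \emph{Separate testing}, where every pool lies within one community. Vanishing error then takes exactly $\tau n$ tests, where $\tau=\tau(\F)$ is the least number of tests on one community that tell all patterns in $\F$ apart.
\item \emph{Joint testing}, where pools are unrestricted.
\end{itemize}
By \cite{aldridge}, the two cost the same when $m=1$. We show that in general joint testing can be polynomially cheaper, and that the extremal exponent is exactly $3/4$.

\begin{theorem}\label{lower}
There is an absolute constant $c>0$ for which the following holds. Fix $\mu$ as above, and let
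\[ r=\max\left\{\ln|\F|,\ \frac{c\,\tau^{3/4}}{\ln(\tau+2)}\right\}. \]
There is an $\epsilon=\epsilon(\mu)>0$ such that, for every $n$, every nonadaptive design with $T<rn$ tests has error probability at least $\epsilon$. If $rn-T\to\infty$, then the error probability tends to $1$.
\end{theorem}

\begin{theorem}\label{upper}
There are an absolute constant $C$ and families $\F\ni\emptyset$, with $\tau=\tau(\F)$ arbitrarily large, such that for all sufficiently large $n$ some nonadaptive design with
\[ T\leq C\,\tau^{3/4}(\ln\tau)^{7/4}\,n \]
tests recovers the patterns of $n$ communities with zero error.
\end{theorem}

Aldridge's theorem has a second reading: in the linear regime, tolerating a small error saves nothing over zero error. Zero error requires $T\geq n\log_2|\F|$, and Theorem~\ref{lower} shows that this bound persists for small error up to the factor $\ln2$. Our last result shows that some such factor is needed. It identifies the right base of the logarithm as a constant $\theta$ from extremal set theory, given in Definition~\ref{canc}.

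\begin{theorem}\label{base}
We have $9/4\leq\theta\leq\e$, and the following hold.
\begin{enumerate}
\item[(a)] Theorem~\ref{lower} is also true with $r=\log_\theta|\F|$.
\item[(b)] For every $\gamma>0$ there are $p_0>0$ and $m_0$ with this property. Let $m\geq m_0$, let $\F=\{\emptyset,\{1\},\dots,\{m\}\}$, and suppose $1-\mu(\emptyset)<p_0$. Then there are nonadaptive designs with $T\leq(1+\gamma)\,n\log_\theta m$ whose error probability tends to $0$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

Since $\ln2/\ln(9/4)<0.855$, the designs in (b) with $\gamma$ small beat every zero-error design by more than $14\%$. The model in (b) is also that of $n$ users of an OR channel, each of whom is either silent or sends one of $m$ messages. So at a small constant activity level, time sharing is optimal for $m=1$ but not for large $m$.

The closest earlier converses concern independent items. Agarwal, Jaggi and Mazumdar \cite{AJM} showed that individual testing is asymptotically optimal for large $p$, before Aldridge's result for all $p$. Bay, Price and Scarlett \cite{BPS} later proved that the error tends to $1$ when $T\leq(1-\gamma)n$, and also treated $p\to0$. The argument of \cite{aldridge}, on which \cite{BPS} builds, uses the FKG inequality, which fails for general $\mu$. Lemma~\ref{local} below takes its place.

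Correlated defectives have been studied in community models \cite{NGSFD}, Markov models \cite{RS} and general models \cite{NSS}. The only converse we know that applies to every $\mu$ is the counting bound, which asks for about $H(\mu)$ tests per community, where $H$ is entropy in bits. That bound vanishes with the prevalence, whereas our $r$ depends only on the support. The quantity $\tau(\F)$ was studied by Gonen, Langberg and Sprintson \cite{GLS}. Theorems~\ref{lower} and~\ref{upper} answer the `direct sum' question for it up to logarithmic factors, for both small and zero error. We are not aware of earlier work on this question.

Our proofs use cancellative tuples of set families. Cancellative pairs were introduced by Holzman and K\"orner \cite{HK}. Tolhuizen \cite{tolhuizen} constructed such pairs on $T$ points whose sizes have product $(9/4-o(1))^T$. After progress by Janzer \cite{janzer}, Fang and Huang \cite{FH} proved the matching upper bound $(9/4)^T$, and Chang \cite{chang} gave another proof.

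\section{Definitions and notation}

We write $[T]=\{1,\dots,T\}$, and $\triangle$ for symmetric difference.

\begin{definition}\label{defs}
A \emph{design} is a list of $T$ pools. For a community $i$ and a pattern $K\in\F$, the \emph{signature} $\sigma_i(K)\subseteq[T]$ is the set of tests containing an item of community $i$ that lies in $K$. If the patterns are $K_1,\dots,K_n$, the set of positive tests is $\bigcup_i\sigma_i(K_i)$. A decoder estimates $(K_1,\dots,K_n)$ from this set. The \emph{error probability} is the probability that any pattern is estimated wrongly, and its complement is the \emph{success probability}.
\end{definition}

By averaging, it suffices to consider deterministic designs and decoders.

\begin{definition}\label{canc}
A tuple $(\A_1,\dots,\A_k)$ of nonempty families of subsets of $[T]$ is \emph{cancellative} if
\[ A\triangle A'\not\subseteq\bigcup_{j\neq i}B_j \]
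for all $i$, all distinct $A,A'\in\A_i$, and all choices of $B_j\in\A_j$. We let $\theta$ be the supremum of $(\prod_i|\A_i|)^{1/T}$ over all cancellative tuples with $k,T\geq1$.

A design is \emph{cancellative} if each $\sigma_i$ is injective and the families $\A_i=\sigma_i(\F)$ form a cancellative tuple. Equivalently, changing the pattern of exactly one community always changes the outcomes.
\end{definition}

The next lemma removes probability from the converse problem.

\begin{lemma}\label{local}
Fix $\mu$. Let $r>0$ be such that, for every $k$, every cancellative design for $k$ communities has at least $rk$ tests. Then both conclusions of Theorem~\ref{lower} hold for this $r$.
\end{lemma}

When $\F=\{\emptyset,\{1\}\}$, a cancellative design must test each item alone. So we may take $r=1$, and we recover Aldridge's theorem. Like his proof, ours averages over the population to find a part whose status the rest can disguise.

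\begin{IEEEproof}
Let $\eta=\min_{K\in\F}\mu(K)$, and take a design with $T<rn$. Say that community $i$ \emph{reaches} test $t$ if $t\in\sigma_i(K)$ for some $K\in\F$. It then makes $t$ positive with probability at least $\eta$. Let $w_t$ be the number of communities that reach $t$, and let $\rho_i$ be the sum of $1/w_t$ over the tests reached by $i$.

\emph{Step 1: finding a community that can be disguised.}
Let $I=\{i:\rho_i\geq r/\eta\}$. The communities in $I$ together reach at least $\sum_{i\in I}\rho_i\geq r|I|/\eta$ tests. Taking expectations, some choice of their patterns makes at least $r|I|$ tests positive. Delete these tests and the communities in $I$. Fewer than $r(n-|I|)$ tests remain, so $n>|I|$ and the remaining design is not cancellative.

Hence in the original design there are $i\notin I$, distinct $K,K'\in\F$, and patterns $K_j^*$ for $j\neq i$, such that
\[ \Delta:=\sigma_i(K)\triangle\sigma_i(K')\subseteq\bigcup_{j\neq i}\sigma_j(K_j^*). \]

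\emph{Step 2: making the disguise likely.}
Fix $\gamma\in(0,1)$. Choose positive integers $w_0$ and then $w_1$, depending only on $r,\eta,\gamma$, so that
\[ (1-\eta)^{w/2-1}\leq\frac{\gamma\eta}{rw}\ \ (w\geq w_0),\qquad \sum_{w=w_0}^{w_1}\frac1{2(w+1)}>\frac r\eta. \]
Let $N(w)$ count the tests $t\in\Delta$ with $w_t\leq w$. Then
\[ \sum_{w\geq1}\frac{N(w)}{w(w+1)}=\sum_{t\in\Delta}\frac1{w_t}\leq\rho_i<\frac r\eta, \]
so $N(w)\leq w/2$ for some $w\in[w_0,w_1]$. Fix this $w$.

For each $t\in\Delta$ with $w_t\leq w$, select one $j\neq i$ with $t\in\sigma_j(K_j^*)$. Let $J$ be the set of selected communities, so that $|J|\leq w/2$, and let $G=J\cup\{i\}$. Give each $j\in J$ the pattern $K_j^*$, which makes these tests positive. Every other $t\in\Delta$ is reached by at least $w_t/2-1$ communities outside $G$. They all leave it negative with probability at most $\gamma\eta/(rw_t)$.

Let $X$ be the vector of patterns outside $G$, and let $\mathcal D$ be the event that $X$ and $(K_j^*)_{j\in J}$ make all of $\Delta$ positive. A union bound gives $\PP(\mathcal D)\geq1-\gamma$.

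\emph{Step 3: bounding the success probability.}
Let $s'$ be any upper bound on the success probability of designs with $T$ tests for $n-|G|$ communities. Once the patterns in $G$ are fixed, the outcomes can be computed from those of the design with $G$ deleted. So, given any patterns in $G$, the decoder finds $X$ with probability at most $s'$.

Let $\mathcal S$ and $\mathcal S'$ be the events, determined by $X$, that the decoder is entirely correct when $J$ has the patterns $K_j^*$ and $i$ has pattern $K$ or $K'$ respectively. On $\mathcal D$ the two choices give the same outcomes. Thus $\mathcal S$ and $\mathcal S'\cap\mathcal D$ are disjoint, and on both of them the decoder finds $X$ when $i$ has pattern $K$. It follows that $\PP(\mathcal S)+\PP(\mathcal S')\leq s'+\gamma$, or
\[ \big(s'-\PP(\mathcal S)\big)+\big(s'-\PP(\mathcal S')\big)\geq s'-\gamma. \]
Both brackets are nonnegative, and each of these two assignments to $G$ has probability at least $\eta^{w_1+1}$. Therefore
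\begin{equation}\label{rec}
\PP(\text{success})\leq s'-\eta^{w_1+1}(s'-\gamma).
\end{equation}

Taking $s'=1$ and $\gamma=1/2$ proves the first conclusion. For the second, let $s(x)$ be the supremum of the success probability over all $n$ and all designs with $rn-T\geq x$. This is nonincreasing, so it has a limit as $x\to\infty$. For large $x$ we may take $s'=s(x-r(w_1+1))$ in \eqref{rec}, and then its right side bounds $s(x)$. Letting $x\to\infty$ shows that the limit is at most $\gamma$, which was arbitrary.
\end{IEEEproof}

\section{Proofs of the lower bounds}

We now need two bounds on cancellative designs. The first concerns the number of patterns.

\begin{lemma}\label{product}
Every cancellative $k$-tuple on $[T]$ satisfies
\[ \prod_{i=1}^k|\A_i|\leq(1+1/k)^{kT}\leq\e^T. \]
\end{lemma}

The case $k=2$ is the theorem of Fang and Huang \cite{FH}. We need all $k$, and give a self-contained proof. Induction by deleting a point is used in \cite{HK,janzer}; we apply it to a weighted count.

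\begin{IEEEproof}
For numbers $x_{it}\geq0$ with $s_t:=\sum_ix_{it}\leq1$ for every $t$, put
\[ \Phi_i=\sum_{A\in\A_i}\ \prod_{t\in A}s_t\prod_{t\notin A}(1-x_{it}). \]
We claim that $\prod_i\Phi_i\leq1$. The lemma is the case $x_{it}=1/(k+1)$.

We induct on $k+T$. The claim is immediate if $T=0$. If $k=1$, then $\Phi_1\leq\prod_t(x_{1t}+1-x_{1t})=1$. Otherwise, choose $(x_{it})$ to maximise $\prod_i\Phi_i$. The maximum is positive. There are three cases.

First suppose some $s_t=0$. Then only sets avoiding $t$ contribute. They form a cancellative tuple on $T-1$ points, and induction applies.

Next suppose $0<s_t<1$ for some $t$. Write $\Phi_i=\alpha_is_t+\beta_i(1-x_{it})$, where $\alpha_i,\beta_i\geq0$ do not involve $x_{1t},\dots,x_{kt}$. Put $\lambda=\sum_j\alpha_j/\Phi_j$ and $b_i=\beta_i/\Phi_i$. The derivative of $\sum_j\ln\Phi_j$ in $x_{it}$ is $\lambda-b_i$. So $b_i\geq\lambda$, with equality if $x_{it}>0$, and hence
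\begin{equation}\label{kkt}
1=s_t\alpha_i/\Phi_i+b_i-\lambda x_{it}.
\end{equation}
Summing over $i$ gives $\sum_ib_i=k$, and so $\lambda\leq1$. If $x_{it}>0$ then $b_i=\lambda\leq1$, and if $x_{it}=0$ then $b_i\leq1$ by \eqref{kkt}. Thus every $b_i$ equals $1$. Setting $x_{1t},\dots,x_{kt}$ to zero therefore changes no $\Phi_i$, and we are in the first case.

Finally suppose every $s_t=1$. Put $y_{it}=1-x_{it}$, and draw $A_i\in\A_i$ independently with $\PP(A_i=A)=\Phi_i^{-1}\prod_{t\notin A}y_{it}$. For $i\neq j$ let
\[ Y_{ij}=\prod_{t\in A_i\setminus A_j}y_{jt}\ \Big/\prod_{t\in A_j\setminus A_i}y_{it}. \]
Almost surely this is positive and finite, and $Y_{ij}Y_{ji}=1$.

Fix $j$ and condition on $A_j$. Deleting the points of $A_j$ keeps the members of each other family distinct, and leaves a cancellative $(k-1)$-tuple. Its weights at $t$ sum to $y_{jt}$. By induction,
\[ \prod_{i\neq j}\ \sum_{A\in\A_i}\ \prod_{t\in A\setminus A_j}y_{jt}\prod_{t\notin A\cup A_j}y_{it}\leq1. \]
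The $i$th factor is at least $\Phi_i\,\EE(Y_{ij}\mid A_j)$. Taking logarithms and expectations, Jensen's inequality gives
\[ \sum_{i:\,i\neq j}\big(\ln\Phi_i+\EE\ln Y_{ij}\big)\leq0. \]
On summing over $j$ the terms $\EE\ln Y_{ij}$ cancel in pairs, leaving $(k-1)\sum_i\ln\Phi_i\leq0$.
\end{IEEEproof}

The second bound turns a joint design into a design for one community.

\begin{lemma}\label{extract}
If there is a cancellative design for $n$ communities with $T=rn$ tests, then
\[ \tau(\F)\leq C_0\big(r\ln(r+2)\big)^{4/3}, \]
where $C_0$ is an absolute constant.
\end{lemma}

\begin{IEEEproof}
The idea is to treat large and small differences between signatures separately. Random pools detect large differences cheaply. A small difference cannot be covered by the other communities, so it contains a set on which a typical community has sparse signatures, and sparse sets are cheap to recover.

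\emph{Step 1: making signatures small.}
Lemma~\ref{product} gives $r\geq\ln|\F|\geq\ln2$. Repeat the following $\lfloor n/2\rfloor$ times: among the remaining communities, find a signature containing as many remaining tests as possible, and delete those tests and that community. The design stays cancellative. If a signature still has $u$ tests at the end, then each step deleted at least $u$, so $u(\lfloor n/2\rfloor+1)\leq T$. We are left with at least $n/2$ communities, all of whose signatures have size at most $2r$. From now on $\A_j$ denotes the signature family of a remaining community $j$.

\emph{Step 2: small differences contain thin sets.}
Let $\delta$ be a positive integer, to be chosen, and let $h=1+\ln\delta$. For a set $Z$ of tests put $\kappa_j(Z)=\max_{A\in\A_j}|A\cap Z|$. Call $Z$ \emph{thin} if
\[ 1\leq|Z|\leq\delta\quad\text{and}\quad\sum_j\kappa_j(Z)\leq2h^2|Z|. \]
Let $\Delta=A\triangle A'$ for distinct $A,A'\in\A_i$, and suppose $|\Delta|\leq\delta$. We show that $\Delta$ contains a thin set.

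There cannot be independent random $B_j\in\A_j$ with $\sum_{j\neq i}\PP(t\in B_j)\geq h$ for all $t\in\Delta$. Indeed, they would leave on average at most $\delta\e^{-h}<1$ points of $\Delta$ uncovered, contradicting cancellativity. By the minimax theorem, there is therefore a probability measure $y$ on $\Delta$ with
\[ \sum_{j\neq i}\max_{B\in\A_j}y(B\cap\Delta)<h. \]
List its point masses as $y_1\geq y_2\geq\cdots$. Since $\sum_{l\leq\delta}1/l\leq h$, some $l$ has $y_l\geq1/(hl)$. Let $Z$ consist of the first $l$ points. Then $|B\cap Z|\leq hl\,y(B\cap\Delta)$ for every $B$, so $\sum_{j\neq i}\kappa_j(Z)\leq h^2l$. Also $\kappa_i(Z)\leq l$, so $Z$ is thin.

\emph{Step 3: testing one community.}
Let $\mathcal Z$ be a maximal collection of disjoint thin sets, with union $U$. Every thin set meets $U$. Since $\sum_j\sum_{Z\in\mathcal Z}\kappa_j(Z)\leq2h^2T$, we can fix a community $j$ with
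\[ \sum_{Z\in\mathcal Z}\kappa_j(Z)\leq4h^2r. \]
Let $A\in\A_j$ be its unknown signature. For any set $Q$ of tests, a single pool within community $j$ tells us whether $A$ meets $Q$: take all its items that belong to a test in $Q$. We call this \emph{querying} $Q$.

We first recover $A\cap U$, using the Kautz--Singleton construction \cite{KS}. Take a prime $q\in[\sqrt\delta,2\sqrt\delta]$. Embed $Z\in\mathcal Z$ in the plane $\mathbb F_q^2$, and write $\kappa=\kappa_j(Z)$. If $1\leq\kappa<q$, query the intersections of $Z$ with all lines in $\kappa+1$ directions. A point of $Z$ is outside $A$ exactly when one of its $\kappa+1$ lines misses $A\cap Z$. If $\kappa\geq q$, query the points of $Z$ one by one, and if $\kappa=0$, do nothing. In each case we use at most $2\kappa q$ queries, so at most $16h^2r\sqrt\delta$ in all. By Step 2, these separate all distinct $A,A'\in\A_j$ with $|A\triangle A'|\leq\delta$.

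For the other pairs we use random queries, as in \cite[Theorem 3]{GLS}. Put each test in $Q$ independently with probability $1/(8r)$. If $|A\triangle A'|>\delta$, then, since $|A\cup A'|\leq4r$, the probability that $Q\cap(A\cup A')$ is a single point of $A\triangle A'$ is at least $\delta/(16r)$. There are fewer than $|\F|^2\leq\e^{2r}$ pairs, so some $\lceil32r^2/\delta\rceil$ queries separate them all. Thus
\[ \tau(\F)\leq16h^2r\sqrt\delta+32r^2/\delta+1. \]
Choosing $\delta=\lceil r^{2/3}(\ln(r+2))^{-4/3}\rceil$ completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{lower}]
Consider a cancellative design with $r'$ tests per community. Lemma~\ref{product} gives $r'\geq\ln|\F|$, and Lemma~\ref{extract} gives $r'\ln(r'+2)\geq(\tau/C_0)^{3/4}$. Either $r'\geq\tau$ or $\ln(r'+2)\leq\ln(\tau+2)$. In both cases $r'\geq c\tau^{3/4}/\ln(\tau+2)$, with $c=\min\{1,C_0^{-3/4}\}$. Now apply Lemma~\ref{local}.
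\end{IEEEproof}

\section{Proofs of the upper bounds}

\subsection{The exponent $3/4$}

In our example, a pattern consists of a label, a `mask' $S$ determined by the label, and possibly a further set $\Delta$, also determined by the label. The only difficulty is to decide whether $\Delta$ is present. There will be enough masks to disguise some $\Delta$ against any small design for one community. However, a community's masks will hardly disturb the communities with which it shares tests.

Let $k$ be a large integer and $\ell=\lceil\log_2k\rceil$. Put
\begin{gather*}
d=200k\ell,\qquad a=40d\ell,\qquad \delta=2ka,\\
D=48kd\delta,\qquad N=50k^3D^2.
\end{gather*}
Then $D=\Theta(k^4\ell^3)$, so $D\leq k^5$ and $kN\leq k^{13}$ for large $k$.

The \emph{main items} of a community are the elements of $[D]\times[k]$, and $[D]\times\{j\}$ is \emph{layer} $j$. For a set $X$ of main items, write $X^j=\{z\in[D]:(z,j)\in X\}$.

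We generate $N$ independent \emph{frames} $(\Delta_f,R_f)$, $f\in[N]$, each a pair of sets of main items. To form $\Delta_f$, make $\delta$ independent uniform draws from each layer. Independently, put each main item in $R_f$ with probability $1/(24k)$.

Let $f\in[N]$, and let $E$ be a set of at most $4d\delta$ main items. The \emph{mask} of $(f,E)$ is $S=R_f\cup E$. Call $(f,E)$ \emph{admissible} if, for every $j\in[k]$,
\begin{gather}
|\Delta_f^j\setminus S^j|>ka,\label{visible}\\
\big|(S^j\cup\Delta_f^j)\cap\Delta_{f'}^i\big|\leq a\quad\text{for all }f'\in[N],\ i\neq j.\label{sparse}
\end{gather}

\begin{lemma}\label{mask}
For large $k$, the frames can be chosen so that the following holds. For every list of $D/20$ pools of main items, there is an admissible $(f,E)$ such that every pool meeting $\Delta_f$ also meets the mask.
\end{lemma}

\begin{IEEEproof}
Fix a list of pools before generating the frames. We will show that it violates the conclusion with probability at most $(k+1)\e^{-kD^2}$. There are $2^{kD^2/20}$ lists, so a union bound then finishes the proof.

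\emph{Step 1: choosing the disguises.}
Call a pool \emph{small} if it has at most $d$ items. Call an item \emph{busy} if it is in more than $d$ small pools. There are at most $D/20$ busy items. Call a nonbusy item \emph{exposed} if some small pool contains it and no other nonbusy item of its layer. Each layer has at most $D/20$ exposed items.

For a busy or exposed item $v$, put $P(v)=\{v\}$. Next, for each small pool and each layer, arrange the nonbusy items lying in both in a cycle. For $v$ neither busy nor exposed, let $P(v)$ be the set of successors of $v$ in its cycles. Write $P^+(v)=P(v)\cup\{v\}$. Then:
\begin{itemize}
\item $P(v)$ lies in the layer of $v$, and meets every small pool containing $v$;
\item in each layer, at most $D/10$ items have $v\in P(v)$;
\item $|P^+(v)|\leq2d$, and each item lies in $P^+(v)$ for at most $2d$ items $v$;
\item $\sum_v|P(v)|\leq kD+dD/20\leq dD$.
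\end{itemize}
Put $E_f=\bigcup_{v\in\Delta_f}P(v)$. Every small pool that meets $\Delta_f$ meets $E_f$.

Say that frame $f$ \emph{fails globally} if $|E_f|>4d\delta$, or if $R_f$ misses a pool that is not small. Say that it \emph{fails in layer} $j$ if \eqref{visible} or \eqref{sparse} is false for this $j$, with $S=R_f\cup E_f$. It suffices to find a frame that fails in neither way.

\emph{Step 2: global failure.}
We have $\EE|E_f|\leq(\delta/D)\sum_v|P(v)|\leq d\delta$. By Markov's inequality and a union bound, a frame fails globally with probability at most $1/4+D\e^{-d/(24k)}\leq0.4$. These events are independent across frames.

\emph{Step 3: failure in a layer.}
Fix $j$, and condition on all other layers of all frames. Whether $f$ fails in layer $j$ now depends only on layer $j$ of frame $f$, so these events are conditionally independent across frames.

For \eqref{sparse}, fix $f'$ and $i\neq j$, and let $\Lambda=\Delta_{f'}^i\times\{j\}$, so that $|\Lambda|\leq\delta$. Let $v_1,\dots,v_\delta$ be the draws of frame $f$ from layer $j$. The left side of \eqref{sparse} is at most
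\[ \sum_{v\in\Lambda}\mathbf 1\{v\in R_f\}+\sum_{l=1}^\delta|P^+(v_l)\cap\Lambda|. \]
This is a sum of independent variables in $[0,2d]$, with mean at most
\[ \frac\delta{24k}+\delta\cdot\frac{2d\delta}D=\frac a6. \]
By the Chernoff bound, it exceeds $a$ with probability at most $(\e/6)^{a/(2d)}\leq k^{-20}$. Summing over $f'$ and $i$, condition \eqref{sparse} fails with probability at most $k^{-7}$.

For \eqref{visible}, we discard two kinds of draw. The first kind has $v_l\in P(v_l)$. This happens independently with probability at most $1/10$, so by Hoeffding's inequality there are $\delta/4$ or more such draws with probability at most $\e^{-\delta/25}$. The second kind has $v_l\in R_f$, or $v_l\in P^+(v_{l'})$ for some $l'\neq l$. This has probability at most $1/(24k)+2d\delta/D=1/(12k)$, so by Markov's inequality there are $\delta/4$ or more such draws with probability at most $1/(3k)$. Outside these two events, more than $\delta/2=ka$ draws remain. They are distinct and lie outside $S$, so \eqref{visible} holds.

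Hence, for large $k$, a frame fails in layer $j$ with conditional probability at most $0.4/k$.

\emph{Step 4: some frame does not fail.}
By Hoeffding's inequality, at least $N/(2k)$ frames fail in layer $j$ with probability at most $\e^{-N/(50k^2)}=\e^{-kD^2}$. The same bound holds for the probability that at least $N/2$ frames fail globally. If none of these $k+1$ events occurs, then fewer than $N$ frames fail.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{upper}]
Fix frames as in Lemma~\ref{mask}. There are at most $N(kD+1)^{4d\delta}$ admissible pairs. So, after adding $b=O(d\delta\ell)=O(k^3\ell^4)$ \emph{label items} to the community, we can give each admissible pair $(f,E)$ a different nonempty set $L$ of label items. Let $\F$ consist of $\emptyset$ and, for each admissible pair, the two patterns
\begin{equation}\label{twins}
L\cup S\qquad\text{and}\qquad L\cup S\cup\Delta_f.
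\end{equation}
These are distinct by \eqref{visible}.

Take any $D/20$ tests on one community, and apply Lemma~\ref{mask} to their restrictions to the main items. For the resulting pair $(f,E)$, the patterns \eqref{twins} give the same outcomes. Thus $\tau(\F)>D/20$.

Now take $k$ communities. Test every label item individually. For each $z\in[D]$, perform one shared test, which contains item $(z,j)$ of community $j$ for each $j\in[k]$. So only layer $j$ of community $j$ enters the shared tests.

The labels reveal which communities have pattern $\emptyset$, and the pair $(f,E)$ of each other community $j$. If $\Delta_f$ is present in community $j$, then all shared tests in $\Delta_f^j\setminus S^j$ are positive. If it is absent, then community $j$ makes none of them positive. Each other community makes at most $a$ of them positive, by \eqref{sparse} applied to its own pair and layer. By \eqref{visible}, one of them is then negative. So all $k$ patterns are recovered with zero error.

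For $n\geq k$, test the communities in batches of $k$, filling the last batch with dummy communities of pattern $\emptyset$. The number of tests per community is at most
\[ 2(b+D/k)=O(k^3\ell^4)=O\big(D^{3/4}(\ln D)^{7/4}\big). \]
Since $D<20\tau$ and $k$ may be arbitrarily large, the theorem follows.
\end{IEEEproof}

\subsection{The base of the logarithm}

A cancellative tuple detects a change in one community, but may miss simultaneous changes in several. We deal with these by joining many copies of the tuple along a sparse random structure, in the manner of expander codes \cite{SS}.

\begin{IEEEproof}[Proof of Theorem~\ref{base}]
Lemma~\ref{product} gives $\theta\leq\e$. Tolhuizen's cancellative pairs \cite{tolhuizen}, with $|\A_1||\A_2|=(9/4-o(1))^T$, give $\theta\geq9/4$. A cancellative design has $|\F|^n\leq\theta^T$, so (a) follows from Lemma~\ref{local}.

For (b), fix $\theta_0\in(2,\theta)$ and an integer $g\geq3$ with
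\begin{equation}\label{slack}
\frac g{(g-2)\ln\theta_0}<\frac{1+\gamma}{\ln\theta}.
\end{equation}

\emph{Step 1: the tuple and the code.}
Given cancellative $k$-tuples on disjoint ground sets, form a product by letting the $i$th family consist of all unions of one member from each $i$th family. The product is cancellative. Start with a tuple whose value in Definition~\ref{canc} exceeds $\theta_0$, and take the product of its $k$ cyclic shifts. This gives a cancellative $k$-tuple on some $T_0$ points whose families all have the same size $q_0$, with $q_0^k\geq\theta_0^{T_0}$. Its $l$th power has $lT_0$ points and families of size $q=q_0^l$.

Choose the least $l$ with $q^{g-2}\geq g^2m$. A Hamming ball of radius $2$ in $[q]^g$ has at most $g^2q^2$ words. So we can greedily assign words of $[q]^g$ to the $m$ items of a community, any two differing in at least three places.

\emph{Step 2: the partitions.}
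Suppose $k$ divides $n$. Take $g$ independent uniform partitions of the communities into blocks of size $k$. Call a nonempty set $W$ of communities \emph{tangled} if each of its members shares a block with another member in at least three of the partitions.

Let $|W|=s\leq n/(2k)$, and reveal the $gs$ placements of members of $W$ one at a time. Each joins a block already holding a member of $W$ with conditional probability at most $ks/(n-s)\leq2ks/n$. A block with $u\geq2$ members of $W$ accounts for $u-1\geq u/2$ such placements, so a tangled set needs at least $3s/2$ of them. The expected number of tangled sets of size $s$ is therefore at most
\[ \Big(\frac{\e n}s\Big)^s2^{gs}\Big(\frac{2ks}n\Big)^{3s/2}=\Big(\e\,2^g(2k)^{3/2}\sqrt{s/n}\Big)^s. \]
For a small enough $p_0=p_0(g,k)>0$, this is at most $3^{-s}$ whenever $s\leq p_0n$. As $\sum_{s\geq1}3^{-s}<1$, we can fix partitions with no tangled set of size at most $p_0n$.

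\emph{Step 3: the design.}
Test each community once as a whole. Give each block of each partition its own $lT_0$ tests, and assign the $k$ families of the tuple to the $k$ communities in the block. In the $j$th partition, the $j$th letter of an item's word selects a member of its community's family, and the item is placed in those tests. The number of tests per community is
\[ 1+\frac{glT_0}k\leq1+\frac{g\ln q}{\ln\theta_0}=\frac{g\ln m}{(g-2)\ln\theta_0}+O(1), \]
where the $O(1)$ term does not depend on $m$. By \eqref{slack}, this is strictly less than $(1+\gamma)\log_\theta m$ for large $m$. If $k$ does not divide $n$, we test the items of the leftover communities individually, which is negligible as $n\to\infty$.

Suppose two different vectors of patterns give the same outcomes. The whole-community tests show that they have the same set of infected communities. Let $W$ be the set of communities where they differ. Each $i\in W$ is infected in both, and its two words differ in at least three places. In each of these partitions, cancellativity forces another member of the block of $i$ to lie in $W$. (An uninfected community contributes the empty set, which covers nothing.) So $W$ is tangled, and more than $p_0n$ communities are infected.

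Thus the outcomes determine the patterns whenever at most $p_0n$ communities are infected. Since $1-\mu(\emptyset)<p_0$, this has probability tending to $1$.
\end{IEEEproof}

\section{Closing remarks}

Aldridge's theorem does not extend in its exact form from items to communities. What remains true for every fixed $\mu$ is a lower bound of $\tau^{3/4-o(1)}$ tests per community, and that exponent cannot be raised. Our upper and lower bounds still differ by a factor of order $(\ln\tau)^{11/4}$.

These results concern the limit of many communities. The constant $\epsilon(\mu)$ from Lemma~\ref{local} is extremely small, and the communities in Theorem~\ref{upper} are large and built for the purpose. In particular, their families are not closed under taking subsets. We do not know the extremal exponent among families that are.

We have also not determined $\theta$. Lemma~\ref{product} is asymptotically sharp for one and for two families, but we know of no cancellative tuple that does better than Tolhuizen's pairs. If $\theta=9/4$, then by Theorem~\ref{base} pools meeting at most two communities are asymptotically optimal for large communities with at most one defective, at small enough prevalence.

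\end{document}
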